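# CALMNESS, THE ABADIE CQ, AND RESTORATION OF FEASIBILITY WITHOUT LOSS OF SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calmness places an exact solution near each approximate solution, but it does not say how one depends on the other. We consider closed multifunctions with values in $\mathbb R^n$ whose graphs have the Shapiro property around the reference point. We show that the strong Abadie constraint qualification, with a locally uniform constant, is equivalent to the local existence of a *restoration map*. This is a single Lipschitz map that turns a point and a bound on its residual into a nearby exact solution, and turns $C^1$ families of such pairs into $C^1$ families of solutions. Its displacement constant can be taken arbitrarily close to the calmness modulus. For a calm system $F(x)\in\Gamma$, with $\Gamma$ closed and convex and $F$ of class $C^{1,1}$, one such map also preserves the local classes $C^{1,\alpha}$ ($0<\alpha\le1$) and $W^{2,q}$ ($1<q<\infty$). The class $C^2$ cannot be preserved in general, even for quadratic inequalities. We deduce a Lyusternik theorem without Robinson's condition, and give an application to linear regularity.

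**Key words.** calmness, Abadie CQ, Shapiro property, Lyusternik theorem, linear regularity

**AMS subject classifications.** 90C31, 49J52, 49J53

## 1. Introduction

Let $Y$ be a Banach space, let $M:Y\rightrightarrows\mathbb R^n$ have closed graph, and fix $(\bar y,\bar x)\in\operatorname{gph}(M)$. Put
$$S:=M(\bar y),\qquad \operatorname{res}(x):=d(\bar y,M^{-1}(x)).$$
The multifunction $M$ is *calm* at $(\bar y,\bar x)$ if, for some $\tau>0$,
$$d(x,S)\le\tau\|y-\bar y\|\quad\text{for all }(y,x)\in\operatorname{gph}(M)\text{ near }(\bar y,\bar x).\tag{1.1}$$
The infimum of such $\tau$ is denoted by $\tau(M;\bar y,\bar x)$. The basic example is a constraint system
$$F(x)\in\Gamma,\tag{1.2}$$
where $F:\mathbb R^n\to Y$ is $C^1$ and $\Gamma\subset Y$ is closed and convex. Here $M(y)=\{x:F(x)+y\in\Gamma\}$, $\bar y=0$, and $\operatorname{res}(x)=d(F(x),\Gamma)$.

Let $T(\cdot,\cdot)$ denote the Bouligand tangent cone, $DM$ the corresponding graphical derivative, and $B_Y$, $B$ the closed unit balls of $Y$ and $\mathbb R^n$. The *strong Abadie constraint qualification* (strong ACQ) with constant $\eta>0$ at $u\in S$ is the inclusion
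$$DM(\bar y,u)(\eta B_Y)\subset T(S,u)+B.\tag{1.3}$$
Let $\eta(M;\bar y,\bar x)$ be the supremum of those $\eta$ for which (1.3) holds at all $u\in S$ near $\bar x$, with $\sup\emptyset=0$. Wei, Yao, and Zheng [16] characterized calmness of convex multifunctions by this condition. Shen, Yao, and Zheng replaced convexity by the Shapiro property, which is recalled in section 2 and holds for every system (1.2).

**Theorem 1.1** ([15, Corollary 4.6]). *If $\operatorname{gph}(M)$ has the Shapiro property at $(\bar y,\bar x)$, then $\tau(M;\bar y,\bar x)=1/\eta(M;\bar y,\bar x)$.*

For an equation with surjective derivative, the classical theorems of Lyusternik type give two things: a distance estimate, and a smooth way of moving approximate solutions onto the solution set. Theorem 1.1 recovers the estimate from the strong ACQ alone. Can the smooth correction be recovered too?

There are two obstacles. First, the solution set of a calm system may have cusps, and its thickness may vanish at different rates in different, rotating directions. Second, even $[0,\infty)$ admits no retraction that is differentiable at $0$. The second obstacle is avoided by letting the correction depend on a *bound* for the residual.

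**Definition 1.2.** A *restoration map* for $(S,\operatorname{res})$ at $\bar x$ with constant $\tau$ is a Lipschitz map $\Pi:D\to S$, where
$$D=\{(x,s):|x-\bar x|\le\delta,\ \operatorname{res}(x)\le s\le\delta\}$$
for some $\delta>0$, with the following properties.

(a) $|\Pi(x,s)-x|\le\tau s$ on $D$.

(b) If $U$ is an open subset of any Banach space and $u:U\to D$ is $C^1$, then $\Pi\circ u$ is $C^1$.

It is *of order* $\alpha\in(0,1]$ if it also satisfies (c) below and, when $\alpha=1$, (d).

(c) For every $\alpha'\in(0,\alpha]$, if $u$ in (b) is locally $C^{1,\alpha'}$, then so is $\Pi\circ u$.

(d) If $U'\Subset U\subset\mathbb R^m$ are open, $1<q<\infty$, and $u\in W^{2,q}(U)$ has values in $D$, then $\Pi\circ u\in W^{2,q}(U')$ and
$$\|D^2(\Pi\circ u)\|_{L^q(U')}\le C\big(1+\|D^2u\|_{L^q(U)}\big),$$
with $C$ independent of $u$.

Our main result is the following.

**Theorem 1.3.** *Suppose that $\operatorname{gph}(M)$ has the Shapiro property around $(\bar y,\bar x)$.*

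(i) *A restoration map exists at $\bar x$ if and only if $\eta(M;\bar y,\bar x)>0$. The infimum of the constants of such maps is $1/\eta(M;\bar y,\bar x)$.*

(ii) *Suppose also that $t^\alpha$ is a Shapiro modulus of $\operatorname{gph}(M)$ at $(\bar y,\bar x)$, where $\alpha\in(0,1]$. This holds for (1.2) when $F$ is $C^{1,\alpha}$. Then for every $\tau>1/\eta(M;\bar y,\bar x)$ there is a restoration map of order $\alpha$ with constant $\tau$.*

The map $\Pi$ is fixed before the family $u$, its parameter space, or its regularity class is known. For example, consider a calm $C^{1,1}$ system and a map $f\in W^{2,q}$ with values near $\bar x$ and residual at most a small $\varepsilon$. Then $\Pi(f,\varepsilon)$ is feasible, lies within $\tau\varepsilon$ of $f$, and has a local $W^{2,q}$ bound independent of $\varepsilon$.

The construction also integrates the whole tangent cone at once.

**Theorem 1.4.** *Suppose that $\operatorname{gph}(M)$ has the Shapiro property around $(\bar y,\bar x)$ and that $M$ is calm at $(\bar y,\bar x)$. Then there is a $C^1$ diffeomorphism $\varphi$ from a neighborhood $O$ of $0$ onto a neighborhood of $\bar x$ such that*
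$$\varphi(0)=\bar x,\qquad\varphi'(0)=I,\qquad\varphi\big(DM(\bar y,\bar x)(0)\cap O\big)\subset S.$$

Thus the linearized cone is a smooth tent in the sense of Boltyanskii [2].

Among earlier results, Lewis, Nicolae, and Tian [9] construct $C^1$ feasible paths in prox-regular sets and in solution sets of systems satisfying Robinson's condition. For sets of positive reach, Rataj and Zajíček [14] and Lytchak [10] obtain structure theorems near points where the tangent cone has the full local dimension of the set. We assume neither Robinson's condition nor such an equality of dimensions.

Our auxiliary selection theorem has Ilmanen's insertion lemma [3, 8] as its scalar prototype. Its induction on the shape of the values is in the spirit of the work of Fefferman, Israel, and Luli [5] on convex-valued selection. To obtain one map that serves all families, we run this induction in a Dikin-type local norm, as used in interior-point methods [12]. Smooth families are slow in that norm, by an argument going back to Glaeser [6]. The Sobolev estimate uses the maximal-function form of that argument (cf. [11]).

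Section 2 collects facts about the Shapiro property, and section 3 proves the selection theorem. Theorem 1.3 is proved in section 4. Section 5 contains the proof of Theorem 1.4 and examples marking the limits of both theorems. Section 6 treats linear regularity.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $B(a,\delta)$ for an open ball. Given points $x_0,x_1$ and $\lambda\in[0,1]$, we put $x_\lambda:=(1-\lambda)x_0+\lambda x_1$, and likewise for other letters. The letters $C$ and $K$ denote constants that do not depend on the points considered.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We always put $\sigma(t):=t\omega(t)$. For $c\ge1$,
$$c\sigma(t)\le\sigma(ct)\le c^2\sigma(t),\qquad\sigma(t+t')\le4\sigma(t)+4\sigma(t'),\qquad\frac{\omega(r)}r\,t^2\le\sigma(t)\quad(t\le r).\tag{2.1}$$
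In particular, $\sigma^{-1}(ct)\le c\,\sigma^{-1}(t)$.

A closed set $A$ has the *Shapiro property* at $a\in A$ if $d(x-u,T(A,u))=o(\|x-u\|)$ as $x,u\to a$ in $A$. It has the property *around* $a$ if it has it at every point of $A$ near $a$. See [1, 15] for the relation to subsmoothness. We call $\omega$ a *Shapiro modulus* of $A$ at $a$ if, for some $C,\delta_0>0$,
$$d(x-u,T(A,u))\le C\sigma(\|x-u\|)\quad\forall x,u\in A\cap B(a,\delta_0).\tag{2.2}$$

By compactness and passage to a concave majorant, a closed set in $\mathbb R^n$ has the Shapiro property around $a$ exactly when it has a Shapiro modulus at $a$. Sets of positive reach have the modulus $\omega(t)=t$ [4, Theorem 4.18].

For (1.2), let $(y,x),(y',x')\in\operatorname{gph}(M)$. Convexity of $\Gamma$ shows that
$$\big(y'-y+F(x')-F(x)-F'(x)(x'-x),\ x'-x\big)$$
is tangent to the graph at $(y,x)$. Hence any local modulus of continuity of $F'$ is a Shapiro modulus of $\operatorname{gph}(M)$.

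The first lemma is a quantitative form of a known fact (cf. [13]).

**Lemma 2.1.** *A modulus $\omega$ is a Shapiro modulus of a closed set $A\subset\mathbb R^n$ at $a$ if and only if, for some $C,\delta>0$,*
$$d(x_\lambda,A)\le C\lambda\,\sigma(|x_1-x_0|)\quad\forall x_0,x_1\in A\cap B(a,\delta),\ \lambda\in[0,1].\tag{2.3}$$
*More precisely, (2.2) implies (2.3) with constants $4C$ and $\delta_0/2$.*

*Proof.* If (2.3) holds, let $a_\lambda\in A$ be nearest to $x_\lambda$. Any cluster point of $(a_\lambda-x_0)/\lambda$ as $\lambda\downarrow0$ is a tangent vector that verifies (2.2).

Conversely, assume (2.2) and put $\phi(\lambda)=d(x_\lambda,A)$. Suppose that $\phi$ is positive and differentiable at $\lambda\in(0,1)$. Let $u\in A$ be nearest to $x_\lambda$. The unit vector $\xi=(x_\lambda-u)/\phi(\lambda)$ is polar to $T(A,u)$, and $|x_1-u|\le2(1-\lambda)|x_1-x_0|$. Therefore
$$(1-\lambda)\phi'(\lambda)\le\langle\xi,x_1-x_\lambda\rangle\le\langle\xi,x_1-u\rangle\le4C(1-\lambda)\sigma(|x_1-x_0|).$$
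Since $\phi$ is Lipschitz and $\phi'=0$ almost everywhere on $\{\phi=0\}$, integration gives (2.3). ∎

The next lemma is a linear regularity estimate for a nearly convex set and a convex set.

**Lemma 2.2.** *Let $P,E\subset\mathbb R^n$ be nonempty and closed, with $E$ convex. Let $\beta_0>0$, $L\ge1$, and $\hat x\in P$. Suppose that whenever $x\in P$, $d(x,E)\le d(\hat x,E)$, and $|\zeta|=\beta_0$, there is $z\in P$ such that*
$$d(z-\zeta,E)\le\frac{\beta_0}4,\qquad|z-x|\le L\big(\beta_0+d(x,E)\big),$$
*and $d(x+\lambda(z-x),P)\le\lambda|z-x|/(4L)$ for all $\lambda\in[0,1]$. Then $P\cap E\ne\emptyset$ and*
$$d(\hat x,P\cap E)\le3L\,d(\hat x,E).$$

*Proof.* Take such an $x$ with $d:=d(x,E)>0$, and write $x=e+p$ with $e\in E$ and $|p|=d$. Choose $z$ for $\zeta=-\beta_0p/d$, and put $\lambda=d/(d+\beta_0)$. Then
$$x+\lambda(z-x)=(1-\lambda)e+\lambda(z-\zeta).$$
This point is within $d/4$ of $E$, within $Ld$ of $x$, and within $d/4$ of $P$. So some $x'\in P$ satisfies $d(x',E)\le d/2$ and $|x'-x|\le(L+\frac14)d$. Iterating from $\hat x$ proves the claim. ∎

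**Lemma 2.3.** *Let $\omega$ be a Shapiro modulus of a closed set $A\subset\mathbb R^n$ at $a$, and let $\gamma\in(0,1)$. There is a family $\mathcal L$ of $C^1$ functions on $\mathbb R^n$, containing $0$, such that*
$$(1-\gamma)d(x,A)\le\sup_{\ell\in\mathcal L}\ell(x)\le(1+\gamma)d(x,A)\quad\text{for all }x\text{ near }a.\tag{2.4}$$
*The gradients of these functions are uniformly bounded on bounded sets and have a common modulus of continuity $C\omega$.*

*Proof.* With $C,\delta_0$ as in (2.2), choose $\delta<\delta_0/2$ such that $2C\omega(4\delta)\le\gamma$. Let $\mathcal L$ consist of $0$ and the functions
$$\ell(x)=\langle\xi,x-u\rangle-2C\int_0^{|x-u|}\omega(t)\,dt,$$
where $u\in A\cap B(a,2\delta)$ and $\xi$ is a unit vector polar to $T(A,u)$.

The integral lies between $\sigma(|x-u|)/2$ and $\sigma(|x-u|)$. Thus $\ell\le0$ on $A\cap B(a,2\delta)$. Since $\ell$ is $(1+\gamma)$-Lipschitz on $B(a,2\delta)$, the upper bound holds on $B(a,\delta)$. For the lower bound, take $u$ nearest to $x\notin A$ and $\xi=(x-u)/|x-u|$. The last assertion holds because $z\mapsto\omega(|z|)z/|z|$ has modulus of continuity $3\omega$. ∎

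## 3. A selection theorem for varying norms

Fix a modulus $\omega$ and an open set $W\subset\mathbb R^k$. Suppose that each $y\in W$ carries a norm $\|\cdot\|_y$ and a number $r_0(y)>0$. We assume that, for some $K_0\ge1$, the inequality $\|y'-y\|_y\le r_0(y)/K_0$ implies
$$y'\in W,\qquad\tfrac14r_0(y)\le r_0(y')\le4r_0(y),\qquad K_0^{-1}\|\cdot\|_y\le\|\cdot\|_{y'}\le K_0\|\cdot\|_y.\tag{3.1}$$

Let $r$ be a function on $W$ with $0\le r\le r_0$. A statement holds *for $y'$ $r$-close to $y$* if there is $K\ge K_0$ such that it holds whenever $y\in W$ and $\|y'-y\|_y\le r(y)/K$. We call $r$ a *gauge* if
$$\tfrac14r(y)\le r(y')\le4r(y)\quad\text{for }y'\ r\text{-close to }y.$$
For a gauge, closeness is symmetric up to enlarging $K$. Distinguishing whether or not $y$ is $r$-close to $y'$ gives
$$r(y')\le4r(y)+C\|y'-y\|_y\quad\text{for }y'\ r_0\text{-close to }y.\tag{3.2}$$

Let $\mathcal C$ be the vector space of maps $c:W\to\mathbb R^n$ such that $|c|\le C\sigma(r_0)$ and
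$$|c(y_\lambda)-(1-\lambda)c(y_0)-\lambda c(y_1)|\le C\lambda\,\sigma(\|y_1-y_0\|_{y_0})\quad\text{for }y_1\ r_0\text{-close to }y_0.\tag{3.3}$$

**Lemma 3.1.** *Every $c\in\mathcal C$ is $C^1$. For $v\in\mathbb R^k$ and $y'$ $r_0$-close to $y$,*
$$|Dc(y)v|\le C\omega(r_0(y))\|v\|_y,\qquad|(Dc(y')-Dc(y))v|\le C\omega(\|y'-y\|_y)\|v\|_y.\tag{3.4}$$

*Proof.* By (3.3), one-sided difference quotients are Cauchy. Their limits $c'(y;v)$ satisfy
$$|c(y+v)-c(y)-c'(y;v)|\le C\sigma(\|v\|_y)\quad\text{when }\|v\|_y\le r_0(y)/K.$$
Apply (3.3) with $\lambda=\frac12$ to $y+tv$ and $y+tv'$, and let $t\downarrow0$. This shows that the positively homogeneous map $c'(y;\cdot)$ is additive, hence linear.

Taking $\|v\|_y=r_0(y)/K$ gives the first estimate. For the second, take $\|v\|_y=\|y'-y\|_y$ and compute $c(y'+v)-c(y')$ from the expansions at both $y$ and $y'$. ∎

**Definition 3.2.** Let $\varepsilon>0$. A multifunction $\Phi:W\rightrightarrows\mathbb R^n$ with nonempty compact values is *$\varepsilon$-admissible* if there is a gauge $r$ with the following properties.

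(A1) $\operatorname{diam}\Phi(y)\le\sigma(r(y))$ and $\Phi(y)\subset C\sigma(r(y))B$.

(A2) For $r(y_0)>0$, $y_1$ $r$-close to $y_0$, $x_i\in\Phi(y_i)$, and $\lambda\in[0,1]$,
$$d(x_\lambda,\Phi(y_\lambda))\le\lambda\left[C\sigma(\|y_1-y_0\|_{y_0})+\varepsilon\,\sigma\!\left(\frac{|x_1-x_0|}{\omega(r(y_0))}\right)\right].$$

The values of $\Phi$ need not be convex, so local selections cannot be patched by a partition of unity. Instead we lower the dimension of all the values at once. The unequal scaling of $x$ and $y$ in (A2) allows this operation to be repeated.

**Lemma 3.3.** *There are $\varepsilon_*\in(0,1)$ and $\Lambda\ge1$, depending only on $n$, with the following property. If $\Phi$ is $\varepsilon$-admissible and $\varepsilon\le\varepsilon_*$, then there are $c\in\mathcal C$ and a $\Lambda\varepsilon$-admissible $\Phi'$ such that $c+\Phi'\subset\Phi$. Moreover, $\Phi'(y)=\{0\}$ if $\Phi(y)$ is a singleton, and otherwise*
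$$\dim\operatorname{aff}\Phi'(y)<\dim\operatorname{aff}\Phi(y).$$

*Proof.* Put
$$\nu=\frac1{4n(n+1)},\qquad\varepsilon_*=\frac\nu{32(n+9)},\qquad w(y)=\operatorname{diam}\Phi(y).$$
When a base point $y_0$ is fixed, we write $\|\cdot\|=\|\cdot\|_{y_0}$ and $\mu=\omega(r(y_0))$.

*Step 1: consequences of admissibility.* Let $y\ne y_0$ be $r$-close to $y_0$. Prolong the segment from $y_0$ through $y$ to a point $y_1$ at distance $r(y_0)/K$ from $y_0$. Then $y=y_\lambda$ with $\lambda=K\|y-y_0\|/r(y_0)$. By (A1) and (A2), each $x_0\in\Phi(y_0)$ satisfies
$$d(x_0,\Phi(y))\le C\lambda\sigma(r(y_0))\le C\mu\|y-y_0\|.$$
By symmetry, $\Phi$ is locally Lipschitz on $\{r>0\}$. For $y_1$ $r$-close to $y_0$ and $x_i\in\Phi(y_i)$, we also get
$$|x_1-x_0|\le w(y_0)+C\mu\|y_1-y_0\|.\tag{3.5}$$
Since $\sigma(t/\mu)\le t$ for $t\le\sigma(r(y_0))$, (A2) now yields
$$d(x_\lambda,\Phi(y_\lambda))\le\lambda\big[C\sigma(\|y_1-y_0\|)+4\varepsilon w(y_0)\big].\tag{3.6}$$
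Taking $y_1=y_0$ in (A2), and then using Carathéodory's theorem, gives
$$d(x_\lambda,\Phi(y))\le\varepsilon\lambda|x_1-x_0|\quad(x_0,x_1\in\Phi(y)),\qquad\operatorname{conv}\Phi(y)\subset\Phi(y)+n\varepsilon w(y)B.\tag{3.7}$$

*Step 2: a new gauge.* Apply (3.6) with $\lambda=\frac12$ and $y_1=2y-y_0$ to both ends of a diameter of $\Phi(y_0)$, using the same $x_1$. As $\varepsilon\le1/24$, we obtain the first inequality below, and the second follows by symmetry. For $y$ $r$-close to $y_0$,
$$\tfrac13w(y_0)-C\sigma(\|y-y_0\|)\le w(y)\le3w(y_0)+C\sigma(\|y-y_0\|).\tag{3.8}$$
Put $\rho=\sigma^{-1}(w)\le r$. By (2.1) and (3.8), both $w$ and $\rho$ change by a factor of at most $4$ between $\rho$-close points. Hence $\rho$ is a gauge and $\Omega:=\{w>0\}$ is open.

*Step 3: a smooth center and a smooth matrix field.* On $\Omega$, the diametral pairs of $\Phi(y)$ form a locally bounded multifunction with closed graph. Choose a Borel selection $m(y)\pm\frac12w(y)e(y)$, where $|e(y)|=1$, and put $J=\frac12w\,ee^{\mathsf T}$. Then $m+J\xi\in\operatorname{conv}\Phi$ for all $\xi\in B$.

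By (3.6), there is a small constant $\theta>0$ such that, for $y\in\Omega$ and $\|z\|_y\le4K_0\theta\rho(y)$,
$$\tfrac12\big(\operatorname{conv}\Phi(y+z)+\operatorname{conv}\Phi(y-z)\big)\subset\operatorname{conv}\Phi(y)+9\varepsilon w(y)B.\tag{3.9}$$
We take $\theta$ small enough that all the preceding comparisons apply to $y$ and $y\pm z$.

The norms $\|\cdot\|_y/(\theta\rho(y))$ form a slowly varying metric on $\Omega$. By [7, Theorem 1.4.10], there is a smooth locally finite partition of unity $(\phi_i)$ subordinate to balls
$$B_i=\{y:\|y-y_i\|_{y_i}<\theta\rho(y_i)\}$$
of bounded overlap, with $|D^j\phi_i|\le C\rho^{-j}$ for $j=1,2$. In this proof, derivatives at $y$ are measured using $\|\cdot\|_y$.

Choose even smooth probability densities $\eta_i$ supported in $B_i-y_i$, with $\int|D^j\eta_i|\le C\rho(y_i)^{-j}$ in the norm $\|\cdot\|_{y_i}$. They exist because every norm on $\mathbb R^k$ is $\sqrt k$-equivalent to an inner product norm. On $\Omega$, define
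$$c_i=\eta_i*m,\qquad c=\sum_i\phi_ic_i,\qquad Q=\sum_i\phi_i\,(\eta_i*J).$$
Off $\Omega$, let $c(y)$ be the only point of $\Phi(y)$.

The values $c(y)$ and $Q(y)$ are averages of $m(y+z)$ and $J(y+z)$ against the same symmetric probability measure, and (3.9) holds on its support. So $Q$ is symmetric and positive semidefinite. By (3.7),
$$\frac w8\le\operatorname{tr}Q\le2w,\qquad d(c+Q\xi,\Phi)\le(n+9)\varepsilon w\quad\forall\xi\in B.\tag{3.10}$$
In particular,
$$\Phi(y)-c(y)\subset2w(y)B\quad\forall y\in W.\tag{3.11}$$

We claim that, on $\Omega$,
$$|D^jQ|\le Cw\rho^{-j}\quad(j=1,2),\qquad|Dc|\le C\omega(r),\qquad|D^2c|\le Cw\rho^{-2}.\tag{3.12}$$
The bounds on $Q$ follow from $|J|\le w$. For $c$, (3.9) gives
$$|m(y+z)+m(y-z)-2m(y)|\le4w(y).$$
Both $\eta_i$ and $D^2\eta_i$ are even, and $\int D^2\eta_i=0$. Hence $|c_i-m|\le2w$ and $|D^2c_i|\le Cw\rho^{-2}$ on the doubled ball $2B_i$.

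If $y\in B_i\cap B_j$, then $2B_i\cap2B_j$ contains a ball of radius $\rho(y)/C$ about $y$. Taylor's formula therefore gives $|D(c_i-c_j)(y)|\le Cw/\rho$. By (3.5), we also have
$$|Dc_j|\le C\big(w/\rho+\omega(r)\big)\le C\omega(r).$$
Writing $c=c_j+\sum_i\phi_i(c_i-c_j)$ on $B_j$ proves (3.12).

*Step 4: $c\in\mathcal C$.* By (A1) and (3.11), $|c|\le C\sigma(r)$. Fix $y_0\in W$ and $v$ with $\|v\|=1$, and put
$$q(t)=\frac{c(y_0+tv)-c(y_0)}t,\qquad(t_1,t_2,t_3)=\frac1K\big(\rho(y_0),r(y_0),r_0(y_0)\big),$$
with $K$ large. Condition (3.3) amounts to $|q(t')-q(t)|\le C\omega(t)$ for $0<t'\le t\le t_3$. By the triangle inequality, three cases suffice.

If $t\le t_1$, then (3.12) gives
$$|q(t')-q(t)|\le Ct\,\omega(\rho(y_0))/\rho(y_0)\le C\omega(t).$$

If $t_1\le t'\le t\le t_2$, then (3.8) gives $w(y_0)+w(y_0+t'v)\le C\sigma(t')$ and $w(y_0+tv)\le C\sigma(t)$. With $\lambda=t'/t$, (3.6) and (3.11) yield
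$$t'|q(t')-q(t)|\le C\sigma(t')+C\lambda\sigma(t)\le Ct'\omega(t).$$

If $t_2\le t'\le t\le t_3$, then (3.2) and $|c|\le C\sigma(r)$ give $|q(t')|+|q(t)|\le C\omega(t)$.

*Step 5: cutting the values.* On $\Omega$, put $\hat Q=Q/\operatorname{tr}Q$. Its largest eigenvalue is at least $1/n$. The $n$ intervals
$$I_j=(4j\nu-2\nu,\ 4j\nu+2\nu),\qquad1\le j\le n,$$
are disjoint and lie in $(0,1/n)$. Thus, at each $y$, one of them contains no eigenvalue of $\hat Q(y)$.

Choose $\chi_j,\psi_j\in C_c^\infty(\mathbb R;[0,1])$ such that

- $\chi_j=0$ on $(-\infty,4j\nu-\nu]$ and $\chi_j=1$ on $[4j\nu+\nu,1]$;
- $\psi_j$ is supported in $I_j$ and equals $1$ on $[4j\nu-\nu,4j\nu+\nu]$.

Define
$$P_j=\chi_j(\hat Q),\qquad R_j=16\,(\operatorname{tr}Q)\operatorname{tr}\psi_j(\hat Q).$$
Smooth functions of symmetric matrices are smooth, so (3.12) gives
$$|D^lP_j|\le C\rho^{-l},\qquad|D^lR_j|\le Cw\rho^{-l}\qquad(l=1,2).\tag{3.13}$$
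For $y\in\Omega$, set
$$v_y(z)=\max_j\big(|P_j(y)z|-R_j(y)\big)_+,\qquad E(y)=\{z:v_y(z)=0\},$$
$$\Phi'(y)=(\Phi(y)-c(y))\cap E(y).$$
Put $\Phi'=\{0\}$ off $\Omega$. Each $E(y)$ is closed and convex, and $v_y$ is $1$-Lipschitz.

Fix $y\in\Omega$. We first check that
$$d(z,E)\le\sqrt n\,v_y(z)\quad\text{if }|z|\le2w.\tag{3.14}$$
In an orthonormal eigenbasis of $Q$, move each coordinate of $z$ toward $0$ by $v_y(z)$, stopping at $0$. Call the result $z'$. If $P_j$ is an orthogonal projection, then $|P_jz'|\le(|P_jz|-v_y(z))_+\le R_j$. Otherwise $\psi_j=1$ at some eigenvalue, and $R_j\ge2w\ge|P_jz'|$. So $z'\in E$, which proves (3.14).

Let $Z$ be spanned by the eigenvectors of $\hat Q$ with eigenvalues less than $\nu$. Then $Z\subset E$, and the eigenvalues of $Q$ on $Z^\perp$ are at least $\beta_0:=\nu w/8$. If $|\zeta|=\beta_0$, the component of $\zeta$ in $Z^\perp$ equals $Q\xi$ for some $\xi\in B$. By (3.10) and the choice of $\varepsilon_*$,
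$$\text{there is }z\in\Phi-c\text{ with }d(z-\zeta,E)\le\beta_0/4.\tag{3.15}$$
In view of (3.7), Lemma 2.2 applies to $P=\Phi-c$ with $L=8/\nu$. Thus $\Phi'(y)\ne\emptyset$. Combining that lemma with (3.11) and (3.14), we get
$$d(z,\Phi'(y))\le\Lambda_0\big[d(z+c(y),\Phi(y))+v_y(z)\big]\quad\forall z\in\mathbb R^n,\tag{3.16}$$
where $\Lambda_0=1+3L\sqrt n$.

Now choose $j$ such that $I_j$ contains no eigenvalue. Then $R_j=0$ and $P_j\ne0$, so $E$ lies in a hyperplane through $0$. Taking $\zeta$ normal to this hyperplane in (3.15) shows that $\Phi-c$ does not lie in it. Hence the affine dimension drops.

*Step 6: admissibility of $\Phi'$.* We use the gauge $\rho$. Property (A1) follows from (3.11). Let $y_0\in\Omega$, let $y_1$ be $\rho$-close to $y_0$, and let $z_i\in\Phi'(y_i)$. With $\rho=\rho(y_0)$, put
$$t=\|y_1-y_0\|,\qquad p=|z_1-z_0|/\omega(\rho),\qquad x_i=z_i+c(y_i).$$
Then $p\le10\rho$. By (3.12),
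$$|x_1-x_0|/\mu\le p+Ct,\qquad|z_\lambda+c(y_\lambda)-x_\lambda|\le C\lambda\sigma(t).$$
So (A2) gives
$$d(z_\lambda+c(y_\lambda),\Phi(y_\lambda))\le\lambda\big[C\sigma(t)+4\varepsilon\sigma(p)\big].$$

By (3.13), the second derivatives in $\lambda$ of $P_j(y_\lambda)z_\lambda$ and $R_j(y_\lambda)$ are bounded by $C(t^2+tp)\omega(\rho)/\rho$. The constraints defining $E$ hold at $\lambda=0$ and $\lambda=1$. Young's inequality and (2.1) therefore give
$$v_{y_\lambda}(z_\lambda)\le\lambda\frac{\omega(\rho)}\rho\big[Ct^2+\varepsilon(p/10)^2\big]\le\lambda\big[C\sigma(t)+\varepsilon\sigma(p)\big],$$
where $C$ may depend on $\varepsilon$. By (3.16), $\Phi'$ satisfies (A2) with $5\Lambda_0\varepsilon$ in place of $\varepsilon$. Take $\Lambda=5\Lambda_0$. ∎

**Theorem 3.4.** *There is $\varepsilon_n\in(0,1)$, depending only on $n$, such that every $\varepsilon_n$-admissible multifunction has a selection in $\mathcal C$.*

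*Proof.* Put $\varepsilon_n=\varepsilon_*\Lambda^{-n}$. After $n$ applications of Lemma 3.3, all values are singletons. After one more, they all equal $\{0\}$. The sum of the $n+1$ maps $c$ so obtained is the required selection. ∎

## 4. Main results

We first construct a restoration map for a set, with the distance function as residual.

**Theorem 4.1.** *Let $A\subset\mathbb R^n$ be closed and have the Shapiro property around $a$, and let $\kappa>1$. Then $(A,d(\cdot,A))$ has a restoration map at $a$ with constant $\kappa$. If $t^\alpha$ is a Shapiro modulus of $A$ at $a$, with $\alpha\in(0,1]$, the map can be chosen of order $\alpha$.*

*Proof.* Let $\omega$ be a Shapiro modulus, equal to $t^\alpha$ in the second assertion. Choose $\gamma\in(0,\frac12)$ with
$$\kappa':=\frac{1+2\gamma}{1-\gamma}<\kappa,\qquad\text{and put}\quad L=\frac{\kappa+\kappa'}{\kappa-\kappa'}.$$
Replacing $\omega$ by a large multiple, we may assume that (2.3) holds near $a$ with $C=\varepsilon_n/(16L)$. Take $\mathcal L$ from Lemma 2.3. Fix $\delta_1>0$ so small that (2.3) and (2.4) hold on $B(a,4\kappa\delta_1)$ and
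$$\omega(8\kappa\delta_1)\le1,\qquad\omega(\sigma^{-1}(2\kappa\delta_1))\le1.$$

*Step 1: a local norm on the set of approximate solutions.* Write $y=(x,s)\in\mathbb R^{n+1}$. Let $\mathcal B$ consist of the slack functions
$$(1+2\gamma)s-\ell(x)\quad(\ell\in\mathcal L),\qquad\delta_1^2-|x-a|^2-s^2.$$
On bounded sets, their gradients are uniformly bounded and have a common modulus of continuity $C\omega$. Put
$$\beta=\inf_{b\in\mathcal B}b,\qquad W=\{\beta>0\}.$$
The set $W$ is open and bounded. On it, $0<\beta\le2\kappa s$ and $d(x,A)\le\kappa's$. For sufficiently small $\delta\in(0,1)$, (2.4) also gives
$$\beta\ge\gamma s\quad\text{on }D:=\{(x,s):|x-a|\le\delta,\ d(x,A)\le s\le\delta\}.\tag{4.1}$$
Thus $D_+:=D\cap\{s>0\}\subset W$. For $y\in W$, define
$$N_y(v)=\frac{|v|}{\sigma^{-1}(\beta(y))}+\sup_{b\in\mathcal B}\frac{|Db(y)v|}{b(y)},\qquad r_0(y)=\sigma^{-1}(2\kappa s),\qquad\|v\|_y=r_0(y)N_y(v).$$
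Note that $\|v\|_y\ge|v|$.

To verify (3.1), put $\varrho=\sigma^{-1}(\beta(y))$ and suppose that $N_y(y'-y)\le1/K$. For large $K$ and every $b\in\mathcal B$,
$$|b(y')-b(y)|\le\frac{b(y)}K+C\sigma(\varrho/K)\le\frac{b(y)}2,\qquad\frac{|Db(y')-Db(y)|}{b(y)}\le\frac{C\omega(\varrho)}{\beta(y)}=\frac C\varrho.$$
Hence $y'\in W$, and $\beta$, $s$, $\varrho$, $r_0$ change by factors of at most $2$. The norms $N_y$ and $N_{y'}$ are then uniformly equivalent.

*Step 2: definition of $\Pi$.* For $y=(x,s)\in W$, put
$$\Phi(y)=(A-x)\cap\kappa sB.$$
It satisfies (A1) with the gauge $r_0$.

Let $|z|\le\kappa s$, and let $\hat z\in A-x$ be nearest to $z$. Then $d(\hat z,\kappa sB)\le d(x+z,A)\le2\kappa s$. Apply Lemma 2.2 to $P=A-x$, $E=\kappa sB$, and $\beta_0=(\kappa-\kappa')s$, starting from $\hat z$. For every $\zeta$, use the same point of $P\cap\kappa'sB$. All points of $A$ involved lie in $B(a,4\kappa\delta_1)$, so (2.3) supplies the last hypothesis of that lemma. We obtain
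$$d(z,\Phi(y))\le4L\,d(x+z,A)\quad\text{for }|z|\le\kappa s.$$

Now let $y_1$ be $r_0$-close to $y_0$, and let $z_i\in\Phi(y_i)$. Since $|z_\lambda|\le\kappa s_\lambda$, (2.3) gives
$$d(z_\lambda,\Phi(y_\lambda))\le\frac{\varepsilon_n\lambda}4\,\sigma(|x_1-x_0|+|z_1-z_0|)\le\varepsilon_n\lambda\big[\sigma(\|y_1-y_0\|_{y_0})+\sigma(|z_1-z_0|)\big].$$
As $\omega(r_0)\le1$, the multifunction $\Phi$ is $\varepsilon_n$-admissible. Let $c\in\mathcal C$ be a selection given by Theorem 3.4. Put $c=0$ on $D\cap\{s=0\}$, and define
$$\Pi(x,s)=x+c(x,s)\quad\text{on }D.$$
Then $\Pi(D)\subset A$ and $|c|\le\kappa s$, which is property (a).

By (3.4),
$$|Dc(y)v|\le CsN_y(v)\quad(y\in W).\tag{4.2}$$
When $\omega$ is a multiple of $t^\alpha$, we also have
$$|(Dc(y')-Dc(y))v|\le Cs\,N_y(y'-y)^\alpha N_y(v)\quad\text{if }N_y(y'-y)\le1/K.\tag{4.3}$$
By (4.1),
$$sN_y(v)\le C|v|\quad(y\in D_+).\tag{4.4}$$
Hence $|Dc|\le C$ on a Euclidean ball of radius $s/K$ about each $y\in D_+$. For pairs in $D$ with $|y-y'|\ge\max\{s,s'\}/K$, we use $|c|\le\kappa s$ instead. This proves that $\Pi$ is Lipschitz.

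*Step 3: two-sided directions are short.* Suppose that $y\in D_+$, $y_\pm\in D$, $\vartheta>0$, and $|y_\pm-y\mp\vartheta v|\le e$. For $b\in\mathcal B$, Taylor's formula and the boundedness of $D$ give
$$0\le b(y_\pm)\le b(y)\pm\vartheta Db(y)v+Ce+C\sigma(\vartheta|v|).$$
Using both signs and (4.1), we obtain the key estimate
$$sN_y(v)\le C\left[\omega(r_0(y))|v|+\frac{s+e}\vartheta+|v|\,\omega(\vartheta|v|)\right].\tag{4.5}$$

In the remaining steps, $u=(f,R):U\to D$ and $G=c\circ u$, so that $\Pi\circ u=f+G$.

*Step 4: property (b).* Let $u$ be $C^1$. Then $G$ is $C^1$ on $\{R>0\}$. If $R(t_0)=0$, then $DR(t_0)=0$ because $R\ge0$. The bound $|G|\le\kappa R$ then gives $DG(t_0)=0$.

Fix a small $\vartheta>0$. For $t$ near $t_0$ with $R(t)>0$ and a unit vector $h$, apply (4.5) with
$$y=u(t),\qquad v=Du(t)h,\qquad y_\pm=u(t\pm\vartheta h).\tag{4.6}$$
By (4.2),
$$\limsup_{t\to t_0}\|DG(t)\|\le C\Big[\operatorname*{osc}_{B(t_0,2\vartheta)}Du+\omega(C\vartheta)\Big].$$
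Letting $\vartheta\downarrow0$ shows that $DG$ is continuous at $t_0$.

*Step 5: property (c).* Let $\omega$ be a multiple of $t^\alpha$. Suppose that $Du$ is $\alpha'$-Hölder on $B(t_0,3\vartheta_0)\subset U$, where $\alpha'\le\alpha$ and $\vartheta_0\le1$. For $t\in B(t_0,\vartheta_0)$, put
$$\vartheta(t)=\vartheta_0R(t)^{1/(1+\alpha')}.$$
If $s=R(t)>0$, use (4.6) with $\vartheta=\vartheta(t)$. Then $e\le Cs$, and every term on the right of (4.5) is at most $Cs/\vartheta$. Hence
$$N_y(v)\le C/\vartheta(t),\qquad\|DG(t)\|\le C\vartheta(t)^{\alpha'}.\tag{4.7}$$
The second bound also holds when $R(t)=0$.

Take $t,t'\in B(t_0,\vartheta_0)$ with $\vartheta:=\vartheta(t)\ge\vartheta(t')$, and put $d=\|t'-t\|$. Let $K'$ be large. If $d\ge\vartheta/K'$, then (4.7) gives $\|DG(t')-DG(t)\|\le Cd^{\alpha'}$. Otherwise, (4.4) and (4.7) give
$$N_y(u(t')-u(t))\le\frac{Cd}\vartheta+\frac{Cd^{1+\alpha'}}s\le\frac{Cd}\vartheta\le\frac1K.$$
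In that case, (4.2)–(4.4) yield
$$\|DG(t')-DG(t)\|\le C\frac s\vartheta\Big(\frac d\vartheta\Big)^\alpha+Cd^{\alpha'}\le Cd^{\alpha'}.$$

*Step 6: property (d).* Let $\alpha=1$ and $u\in W^{2,q}(U)$. Fix a direction and a positive $\vartheta_0<\min\{1,d(U',\partial U)\}$. On almost every line in this direction, $u$ has a $C^1$ representative with values in $D$ and with $u''\in L^q$.

On such a line, let $H$ be $1$ plus the Hardy–Littlewood maximal function of $|u''|\mathbf 1_U$. At points of $U'$, the error $e$ in (4.6) is at most $2\vartheta^2H$ for $\vartheta\le\vartheta_0$. Since $u$ is bounded, the choice $\vartheta=\vartheta_0/\sqrt H$ gives $|u'|^2\le CH$. The choice $\vartheta=\vartheta_0\sqrt{s/H}$ in (4.5) then gives
$$sN_y(u')^2\le CH.$$

By (4.3), $G'=Dc(u)u'$ is locally absolutely continuous on $\{R>0\}$. Almost everywhere on $U'\cap\{R>0\}$,
$$|G''|\le CsN_y(u')^2+C|u''|\le CH.$$
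By Step 4, $G'$ is continuous and vanishes on $\{R=0\}$. Since $H$ is locally integrable, $G'$ is locally absolutely continuous on the part of the line in $U'$, and $|G''|\le CH$ there.

The maximal theorem and Fubini's theorem give the bound in (d) for each pure second directional derivative. Mixed derivatives follow by polarization. ∎

*Proof of Theorem 1.3.* If a restoration map with constant $\tau$ exists, evaluating it at $(x,\|y-\bar y\|)$ for $x\in M(y)$ gives (1.1). By Theorem 1.1, $\tau\ge1/\eta(M;\bar y,\bar x)$.

Conversely, let $\tau>\tau'>1/\eta(M;\bar y,\bar x)$. By Theorem 1.1, $d(x,S)\le\tau's$ whenever $(x,s)$ is near $(\bar x,0)$ and $\operatorname{res}(x)\le s$. By (1.3) and homogeneity,
$$d(h,T(S,u))\le\tau'\|v\|\quad\forall(v,h)\in T(\operatorname{gph}(M),(\bar y,u))$$
for all $u\in S$ near $\bar x$. With the sum norm on $Y\times\mathbb R^n$, it follows that, for $x\in S$,
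$$d(x-u,T(S,u))\le\max\{1,\tau'\}\,d\big((0,x-u),T(\operatorname{gph}(M),(\bar y,u))\big).$$
So $S$ inherits from $\operatorname{gph}(M)$ both the Shapiro property around the reference point and any Shapiro modulus. Apply Theorem 4.1 to $S$ with $\kappa=\tau/\tau'$. The map $(x,s)\mapsto\Pi(x,\tau's)$ has all the required properties. ∎

## 5. A Lyusternik theorem under calmness

**Theorem 5.1.** *Let $A\subset\mathbb R^n$ be closed and have the Shapiro property around $a$. Then there is a $C^1$ map $\varphi:\mathbb R^n\to\mathbb R^n$ with $\varphi(0)=a$ and $\varphi'(0)=I$ such that $\varphi(h)\in A$ for all small $h\in T(A,a)$.*

*Proof.* Assume that $a=0$ and $T:=T(A,0)\ne\{0\}$. Given $h\in T$, take $t_j\downarrow0$ and $h_j\to h$ with $t_jh_j\in A$. For large $j$ and $0<t\le t_j$, (2.3) gives
$$d(th,A)\le t|h-h_j|+Ct|h_j|\,\omega(t_j|h_j|).$$
Therefore
$$d(th,A)=o(t)\quad\text{as }t\downarrow0.\tag{5.1}$$
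Applying (2.3) to midpoints now shows that $T$ is convex. By compactness,
$$\psi(t):=\sup\{d(h,A):h\in T,\ |h|\le t\}=o(t).$$

Choose a modulus $\omega_1$ with $\omega_1(t)\ge2\psi(3t)/t$, and put
$$R(h)=\int_0^{|h|}\omega_1(t)\,dt,\qquad R_1(h)=\int_0^{|h|}\sqrt{\omega_1(t)}\,dt.$$
Both functions are $C^1$, with zero derivative at $0$. Moreover, $R(h)\ge\psi(3|h|)$ and $R=o(R_1)$ at $0$.

Let $V=\operatorname{span}T$, and choose $e\in V$ with $e+(B\cap V)\subset T$. With $D$ and $c$ as in the proof of Theorem 4.1, put
$$u(h)=(h+R_1(h)e,\ R(h)),\qquad G=c\circ u.$$
For small $h\in T\setminus\{0\}$ and $v\in B\cap V$, both points $u(h)\pm R_1(h)(v,0)$ belong to $D$. By (4.5) with $\vartheta=R_1(h)$ and zero error,
$$R(h)N_{u(h)}(v,0)\to0\quad\text{as }h\to0\text{ in }T,$$
uniformly in $v$. Also $Du(h)v-(v,0)\to0$ uniformly in $v$. Hence (4.2) and (4.4) show that the derivative of $G$ along $V$ tends to $0$.

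Thus $G$ and its derivative are continuous on the intersection of $T$ with a small closed ball, both with value $0$ at the origin. This set is convex, so Whitney's theorem [17] extends $G$ to a $C^1$ map on $V$ with $DG(0)=0$. If $P_V$ is the orthogonal projection onto $V$, then
$$\varphi(h)=h+R_1(h)e+G(P_Vh)$$
is the required map. ∎

*Proof of Theorem 1.4.* By Theorem 1.1, the strong ACQ holds near $\bar x$ with a uniform constant. In particular, $DM(\bar y,\bar x)(0)=T(S,\bar x)$. The proof of Theorem 1.3 shows that $S$ has the Shapiro property around $\bar x$. Now apply Theorem 5.1 and the inverse function theorem. ∎

**Corollary 5.2.** *Write $x=(p,z)\in\mathbb R^k\times\mathbb R^{n-k}$, and suppose that (1.2) is calm at a solution $\bar x=(\bar p,\bar z)$. Let $H:\mathbb R^k\to\mathbb R^{n-k}$ be linear. There is a $C^1$ map $z(\cdot)$ near $\bar p$ with*
$$F(p,z(p))\in\Gamma,\qquad z(\bar p)=\bar z,\qquad z'(\bar p)=H$$
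*if and only if $F'(\bar x)(h,Hh)\in T(\Gamma,F(\bar x))$ for all $h\in\mathbb R^k$.*

*Proof.* Necessity follows by differentiation. For sufficiency, take $\varphi$ from Theorem 1.4 and write $\varphi(h,Hh)=(\varphi_1(h),\varphi_2(h))$. Since $\varphi_1'(0)=I$, we may take $z=\varphi_2\circ\varphi_1^{-1}$. ∎

The following examples mark the limits of these results.

*Example 5.3 (the class $C^2$ is not preserved).* Let $S\subset\mathbb R^3$ be defined by the four quadratic inequalities
$$|x_1^2-x_2^2|\le x_3\le\tfrac32(x_1^2+x_2^2)-|2x_1x_2|.$$
The interval for $x_3$ is never empty, because $|\cos|+|\sin|\le\frac32$. Adjusting $x_3$ shows that the system is calm, with the largest violation as residual.

For $t\in\mathbb R^2$, the point $f(t)=(t,0)$ has residual at most $R(t)=|t|^2$. Suppose that $g(t)\in S$ and $|g(t)-f(t)|\le\tau|t|^2$ near $0$, and that $g$ is twice differentiable at $0$. Then $g_3(t)=q(t)+o(|t|^2)$ for a quadratic form $q$ satisfying
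$$|t_1^2-t_2^2|\le q(t)\le\tfrac32|t|^2-|2t_1t_2|.$$
The coordinate vectors give $\operatorname{tr}q\ge2$, while the vectors $(1,\pm1)/\sqrt2$ give $\operatorname{tr}q\le1$. So even this one polynomial family has no $C^2$ correction.

*Example 5.4 (the ACQ at every point is not enough for Theorem 1.4).* Consider
$$x_3=0,\qquad x_3+x_1^4-x_2^2\le0.$$
At nonzero solutions, the active gradients are linearly independent. At $0$, both the tangent cone and the linearized cone equal $\mathbb R^2\times\{0\}$. The solution set lies in this plane but contains no relative neighborhood of $0$. Hence the diffeomorphism in Theorem 1.4 does not exist.

*Example 5.5 (Clarke regularity cannot replace the Shapiro property).* The set $A=\{(z,w)\in\mathbb C^2:w^2=z^3\}$ is smooth off $0$, and its tangent planes converge to $T(A,0)=\mathbb C\times\{0\}$. So it is Clarke regular everywhere.

The conclusion of Theorem 5.1 would give a continuous map $g$ into $A$ with $g(t)=(t,0)+o(|t|)$ for $t\in\mathbb C$. So would the conclusion of Theorem 4.1, applied to the family $((t,0),|t|^{3/2})$. But $g=(\zeta^2,\zeta^3)$ with $\zeta$ continuous, and $\zeta^2$ cannot have winding number one on a small circle.

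## 6. Application to linear regularity

Let $\{A_i\}_{i\in I}$ be closed subsets of $\mathbb R^n$, and let $a\in A:=\bigcap_{i\in I}A_i$. Put $\operatorname{res}(x)=\sup_{i\in I}d(x,A_i)$. The collection is *linearly regular* at $a$ if $d(\cdot,A)\le\tau\operatorname{res}$ near $a$ for some $\tau$. Let $\tau(\{A_i\},a)$ be the infimum of these constants.

We say that $\omega$ is a *common Shapiro modulus* at $a$ if all the sets satisfy (2.2) with the same $\omega$, $C$, and $\delta_0$. Finitely many sets with the Shapiro property around $a$ have a common modulus. Any collection of convex sets has the common modulus $t$.

**Theorem 6.1.** *Let $I$ be arbitrary, and suppose that $\{A_i\}_{i\in I}$ has a common Shapiro modulus $\omega$ at $a$.*

(i) *The collection is linearly regular at $a$ if and only if $(A,\operatorname{res})$ has a restoration map at $a$. The infimum of the constants of such maps is $\tau(\{A_i\},a)$. If $\omega(t)=t^\alpha$, the same statements hold for maps of order $\alpha$.*

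(ii) *If $I$ is finite and the collection is linearly regular at $a$, there is a local $C^1$ diffeomorphism $\varphi$ with $\varphi(0)=a$, whose derivative at $0$ is the identity, and which maps all small vectors of $\bigcap_{i\in I}T(A_i,a)$ into $A$.*

*Proof.* A restoration map with constant $\tau$, evaluated at $(x,\operatorname{res}(x))$, gives linear regularity with that constant.

Conversely, suppose that $d(\cdot,A)\le\tau'\operatorname{res}$ near $a$, with $\tau'>0$. By Lemma 2.1, for $x_0,x_1\in A$ near $a$,
$$d(x_\lambda,A)\le\tau'\sup_{i\in I}d(x_\lambda,A_i)\le4C\tau'\lambda\,\sigma(|x_1-x_0|).$$
So $\omega$ is a Shapiro modulus of $A$. For every $\kappa>1$, Theorem 4.1 then gives the restoration map $(x,s)\mapsto\Pi(x,\tau's)$, with constant $\kappa\tau'$. This proves (i).

For (ii), let $h\in\bigcap_iT(A_i,a)$. Applying (5.1) to each $A_i$ and using linear regularity gives $d(a+th,A)=o(t)$. Hence $h\in T(A,a)$, and Theorem 5.1 applies. ∎

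The finite dimension of the solution space is used throughout, above all in the induction of Theorem 3.4. We make no claim for infinite-dimensional solution spaces.
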